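# BOUNDING DISC-k ESTIMATION ERROR BY COUNTING WALKS ON VOTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference leaderboards infer a full comparison matrix from finitely many votes on a subset of the pairs. The main theorem of Anonymous (2026) bounds the error of a low-rank logistic estimator for this task, allowing missing pairs, unequal vote counts, and misspecification. Its proof imports the matrix Bernstein inequality, which rests on Lieb's concavity theorem. We give a short proof that uses neither result. We treat each vote as an edge and group closed walks according to which steps reuse a vote. Each distinct vote then costs one factor of the row variance, and the resulting series is the one in the scalar Bernstein inequality. A single optimality inequality converts this noise bound into the error bound. The theorem is recovered under its original hypotheses, with no loss in any constant. The proof needs only Taylor's theorem, Markov's inequality, and basic linear algebra.

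## 1 INTRODUCTION

A leaderboard that represents cyclic preferences must estimate a matrix of comparisons. Anonymous (2026), called *the source* below, fit this matrix in the DISC-k class of Bertrand et al. (2023) with a nuclear-norm penalty. Their Theorem 1, designated the main theorem in their Appendix B.1, bounds the Frobenius error of the fit. It also supplies the error radius in their guarantee for population rankings.

The deep step in their proof is a spectral-norm bound for the sampling noise, taken from the theory of sums of arbitrary independent random matrices. A vote is much more special than an arbitrary matrix, because it involves only two models. We therefore ask: *Does this structure give an elementary proof with the same constants?*

It does. Powers of the noise matrix expand into walks whose steps are votes. Once we specify which steps repeat earlier votes, a walk has a choice only when it takes a new vote, and that vote must involve the model at which the walk stands. This observation replaces the matrix concentration theory.

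The proof has two parts. **(i) Sampling error by counting.** We derive the Bernstein bound for the noise from one estimate on walks and the multinomial theorem (Lemma 2). This is the main simplification. **(ii) Estimation error from one inequality.** We shorten the standard nuclear-norm argument by using the rank constraint already present in the estimator (Lemma 1). Section 3 states the theorem, and Appendix A contains the entire proof.

### 1.1 Related Work

**Low-rank estimation.** The deterministic argument, in the source and here, follows Negahban & Wainwright (2011) and uses the matrix splitting of Recht et al. (2010). Bounding the rank of the whole error is familiar from reduced-rank regression (Bunea et al., 2011). Lemma 1 is a compact combination of these known ideas. Related logistic models are studied by Davenport et al. (2014) and Lee & Chen (2025).

**Matrix concentration.** The inequality used by the source is due to Tropp (2012), whose proof relies on Lieb (1973). The recent survey of Tropp (2026) follows the same route. Oliveira (2009) and Mackey et al. (2014) avoid Lieb's theorem, using the Golden–Thompson inequality and exchangeable pairs respectively, but obtain weaker constants. Tropp (2016) gives an elementary bound on the expected norm, again with larger constants. The constants matter here because they determine which penalties the theorem covers.

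**The moment method.** Expanding traces into closed walks goes back to Wigner (1955) and Füredi & Komlós (1981). The closest precedent for our counting step is Lemma 2.5 of Bandeira & van Handel (2016). They fix the pattern of repeated *vertices*, sum over new vertices in order, and compare with a Gaussian matrix. We fix the pattern of repeated *edges*. This gives up their sharper dependence on dimension, but the sum over patterns has a closed form. Recovering a scalar constant by bounding each partition separately is also the idea of Buchholz (2001), who treats pairings in the noncommutative Khintchine inequality. The summation is the classical exponential formula (Stanley, 1999), and the final optimization is the usual scalar one (Boucheron et al., 2013). The inequality in Lemma 2 is known, since it follows from Tropp's moment generating function bound. Our contribution is its direct derivation, which we have not seen elsewhere.

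## 2 PROBLEM SETTING AND BACKGROUND

**Setup.** There are $M\ge2$ models and a real antisymmetric logit matrix $\Theta^\star$. Model $i$ beats model $j$ with probability $P^\star_{ij}=\sigma(\Theta^\star_{ij})$, where $\sigma=\psi'$ and $\psi(x)=\log(1+e^x)$. Put $\gamma_\alpha=\sigma'(\alpha)$. Since $\sigma'(x)=1/(4\cosh^2(x/2))$,

$$0<\sigma'\le\tfrac14\ \text{ on }\mathbb R,\qquad \sigma'\ge\gamma_\alpha\ \text{ on }[-\alpha,\alpha]. \tag{1}$$

**Estimation from finite votes.** Fix a set $\mathcal E$ of pairs $i<j$, counts $N_{ij}\ge1$, and weights $q_{ij}>0$ summing to one. Counts and weights are read symmetrically in $i,j$. Pair $(i,j)\in\mathcal E$ receives $N_{ij}$ Bernoulli votes of mean $P^\star_{ij}$, whose average is $\widehat P_{ij}$. All votes are independent. The *noise matrix* $Z$ is antisymmetric, vanishes on unobserved pairs, and has entries

$$Z_{ij}=q_{ij}(P^\star_{ij}-\widehat P_{ij}),\qquad (i,j)\in\mathcal E.$$

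**Matrix norms.** The symbols $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, and $\|\cdot\|_{\max}$ denote the Frobenius, spectral, nuclear, and largest-entry norms. We write $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. The singular value decomposition and Cauchy–Schwarz give

$$|\langle X,Y\rangle|\le\|X\|_{\rm op}\|Y\|_*,\qquad \|Y\|_*\le\sqrt{\operatorname{rank}Y}\,\|Y\|_F. \tag{2}$$

The singular values of a block-diagonal matrix are those of its blocks, so its nuclear norm is the sum of theirs.

## 3 ESTIMATING THE MATRIX

**Estimator.** The class $\mathbb D_k(\alpha)$ consists of the matrices $\Theta=C\Omega_kC^\top$ with $\|\Theta\|_{\max}\le\alpha$, where $C\in\mathbb R^{M\times2k}$ and $\Omega_k=I_k\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Each member is antisymmetric and has rank at most $2k$. The estimator is

$$\widehat\Theta_k\in\operatorname*{arg\,min}_{\Theta\in\mathbb D_k(\alpha)}\Big\{\widehat{\mathcal L}(\Theta)+\tfrac\lambda2\|\Theta\|_*\Big\},\qquad \widehat{\mathcal L}(\Theta)=\sum_{\mathcal E}q_{ij}\big[\psi(\Theta_{ij})-\widehat P_{ij}\Theta_{ij}\big]. \tag{3}$$

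Let $\Theta^\dagger_k$ solve (3) with $P^\star$ in place of $\widehat P$ and with $\lambda=0$. The approximation error is $B_k=\|\Theta_k^\dagger-\Theta^\star\|_F$.

**Conditions for the error bound.** Fix an orthogonal projector $\Pi$ with $\Theta^\dagger_k=\Pi\Theta^\dagger_k\Pi$. The source builds one such projector from a real Schur basis, and our proof works for any of them. Write $\Upsilon''=(I-\Pi)\Upsilon(I-\Pi)$ and $\Upsilon'=\Upsilon-\Upsilon''$. The source makes two assumptions.

**(A1) Boundedness.** $\|\Theta^\star\|_{\max}\le\alpha<\infty$.

**(A2) Restricted strong convexity.** For some $\nu>0$,

$$\sum_{\mathcal E}q_{ij}\Upsilon_{ij}^2\ge\tfrac\nu2\|\Upsilon\|_F^2$$

whenever $\Upsilon$ is antisymmetric, $\|\Upsilon\|_{\max}\le2\alpha$, and $\|\Upsilon''\|_*\le3\|\Upsilon'\|_*$.

**Finite-sample guarantee.** Set

$$q_{\max}=\max_{\mathcal E}q_{ij},\qquad q_\star=\max_{\mathcal E}\frac{q_{ij}}{N_{ij}},\qquad d_\star=\max_i\sum_{j:\{i,j\}\in\mathcal E}\frac{q_{ij}^2\,\sigma'(\Theta^\star_{ij})}{N_{ij}},$$

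$$\zeta_\delta=\sqrt{2d_\star\log(2M/\delta)}+\tfrac23q_\star\log(2M/\delta).$$

**Theorem 1** (Theorem 1 of Anonymous, 2026)**.** *Assume (A1) and (A2). Let $\delta\in(0,1)$ and $\lambda\ge2\zeta_\delta+(q_{\max}/2)B_k$. With probability at least $1-\delta$, every global minimizer in (3) satisfies*

$$\|\widehat\Theta_k-\Theta^\star\|_F\le B_k+\frac{6\sqrt k\,\lambda}{\gamma_\alpha\nu}. \tag{4}$$

*At the smallest permitted $\lambda$, this reads*

$$\|\widehat\Theta_k-\Theta^\star\|_F\le\Big(1+\frac{3q_{\max}\sqrt k}{\gamma_\alpha\nu}\Big)B_k+\frac{12\sqrt k}{\gamma_\alpha\nu}\,\zeta_\delta. \tag{5}$$

**Comparison of the proofs.** Table 1 lists the ingredients that our proof removes. Lemmas 1 and 2 are proved in full and invoke no result from the source or from Section 1.1.

Table 1: Ingredients of the two proofs. Lemma numbers in the middle column are the source's.

| Task | Source | This paper |
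|---|---|---|
| Bound the noise | Matrix Bernstein (Lemma 13, quoted), hence Lieb's theorem and operator monotonicity of the logarithm | One estimate on walks and a scalar series |
| Pass from nuclear to Frobenius norm | Real Schur form, orthogonality of the split, and the rank of $\Upsilon'$ (Lemmas 11 and 9(i)–(ii)) | The whole error has rank at most $4k$ |

## 4 CONCLUSION

The DISC-k error bound has an elementary proof because each vote joins two models. The counting argument depends on this structure and does not prove the matrix Bernstein inequality for general summands. As in the source, the theorem assumes restricted strong convexity and does not address how to solve the nonconvex program. Since (5) is unchanged, the source's score-gap guarantee for rankings continues to follow from it.

## A ESTIMATION: STATEMENTS AND PROOFS

Lemma 1 bounds the estimation error whenever the penalty dominates $\|Z\|_{\rm op}$. Lemma 2 shows that this happens with the required probability.

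### A.1 A deterministic bound

**Lemma 1** (From noise to error)**.** *Assume (A2). If $\lambda>0$ and $\lambda\ge2\|Z\|_{\rm op}+(q_{\max}/2)B_k$, then every global minimizer in (3) satisfies $\|\widehat\Theta_k-\Theta_k^\dagger\|_F\le6\sqrt k\,\lambda/(\gamma_\alpha\nu)$.*

*Proof.* Drop the subscript $k$ on the matrices and put $\Upsilon=\widehat\Theta-\Theta^\dagger$. This matrix is antisymmetric, with $\|\Upsilon\|_{\max}\le2\alpha$ and rank at most $4k$.

**Step 1 (use optimality).** Let $S$ be the antisymmetric matrix with $S_{ij}=q_{ij}(\sigma(\Theta^\dagger_{ij})-\widehat P_{ij})$ on $\mathcal E$ and zeros on unobserved pairs. By (1), every entry obeys $|S_{ij}-Z_{ij}|\le\frac{q_{\max}}4|\Theta^\dagger_{ij}-\Theta^\star_{ij}|$. Hence

$$\|S\|_{\rm op}\le\|Z\|_{\rm op}+\|S-Z\|_F\le\lambda/2.$$

Taylor's theorem with (1), followed by optimality of $\widehat\Theta$, gives

$$\langle S,\Upsilon\rangle+\gamma_\alpha\sum_{\mathcal E}q_{ij}\Upsilon_{ij}^2\le2\big[\widehat{\mathcal L}(\widehat\Theta)-\widehat{\mathcal L}(\Theta^\dagger)\big]\le\lambda\big(\|\Theta^\dagger\|_*-\|\widehat\Theta\|_*\big).$$

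Here $\langle S,\Upsilon\rangle$ counts each observed pair twice. By (2),

$$0\le\frac{\gamma_\alpha}\lambda\sum_{\mathcal E}q_{ij}\Upsilon_{ij}^2\le\tfrac12\|\Upsilon\|_*+\|\Theta^\dagger\|_*-\|\widehat\Theta\|_*. \tag{6}$$

**Step 2 (check that (A2) applies).** The matrix $\widehat\Theta-\Upsilon'=\Theta^\dagger+\Upsilon''$ is block diagonal with respect to $\Pi$ and $I-\Pi$. Since the right side of (6) is nonnegative,

$$\|\Theta^\dagger\|_*+\|\Upsilon''\|_*=\|\widehat\Theta-\Upsilon'\|_*\le\|\Theta^\dagger\|_*+\tfrac12\|\Upsilon\|_*+\|\Upsilon'\|_*.$$

Substituting $\|\Upsilon\|_*\le\|\Upsilon'\|_*+\|\Upsilon''\|_*$ yields $\|\Upsilon''\|_*\le3\|\Upsilon'\|_*$.

**Step 3 (use the rank).** By the triangle inequality, the right side of (6) is at most $\frac32\|\Upsilon\|_*$. Thus (A2) and (2) give

$$\frac{\gamma_\alpha\nu}{2\lambda}\|\Upsilon\|_F^2\le\tfrac32\|\Upsilon\|_*\le3\sqrt k\,\|\Upsilon\|_F,$$

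which implies the claim. □

### A.2 Sampling error and the finite-sample bound

Consider a finite multigraph on $\{1,\dots,M\}$ in which edge $t$ joins vertices $i_t<j_t$. Let $e_1,\dots,e_M$ be the coordinate vectors.

**Lemma 2** (Noise on a multigraph)**.** *Let $d,R>0$. Attach to the edges independent, centered, real random variables $\xi_t$ with $|\xi_t|\le R$. Suppose that at each vertex the variances $v_t=\mathbb E\xi_t^2$ of the incident edges sum to at most $d$. Put*

$$Z=\sum_t\xi_t\big(e_{i_t}e_{j_t}^\top-e_{j_t}e_{i_t}^\top\big).$$

*For $\delta\in(0,1)$ and $L=\log(M/\delta)$, with probability at least $1-\delta$,*

$$\|Z\|_{\rm op}\le\sqrt{2dL}+RL/3.$$

*Proof.* **Step 1 (count walks).** Expanding the matrix product writes $\operatorname{tr}Z^p$ as a sum of terms $\pm\xi_{t_1}\cdots\xi_{t_p}$. There is one term for each closed walk, specified by a starting vertex and successive edges $t_1,\dots,t_p$. The *pattern* of a walk is the partition of $\{1,\dots,p\}$ that places two steps in the same block exactly when they use the same edge. Parallel edges count as different.

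Fix a starting vertex and a pattern $\pi$, with blocks $I_1,\dots,I_b$ ordered by their least elements. A walk with these data is determined by the distinct edges $f_1,\dots,f_b$ used on the blocks. By independence, its term has expectation $\pm\prod_a\mathbb E\xi_{f_a}^{|I_a|}$. This is zero if some block is a singleton. Otherwise its absolute value is at most $\prod_a v_{f_a}R^{|I_a|-2}$.

All steps before $\min I_a$ lie in earlier blocks. Therefore $f_1,\dots,f_{a-1}$ determine the vertex from which the walk first takes $f_a$. Every possible $f_a$ is incident to that vertex, so the variances of these choices sum to at most $d$. Summing over $f_b$, then $f_{b-1}$, and so on gives

$$\sum_{(f_1,\dots,f_b)}v_{f_1}\cdots v_{f_b}\le d^{\,b}.$$

Set $w_1=0$ and $w_m=dR^{m-2}$ for $m\ge2$. Summing over the $M$ starting vertices and all partitions $\pi$ of $\{1,\dots,p\}$, we obtain

$$|\mathbb E\operatorname{tr}Z^p|\le M\sum_{\pi}\prod_{I\in\pi}w_{|I|}. \tag{7}$$

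This also holds for $p=0$, where the empty partition contributes $1$.

**Step 2 (sum the series).** Since $Z$ is real and antisymmetric, $\mathrm iZ$ is Hermitian with spectrum symmetric about zero. Hence $e^{\theta\|Z\|_{\rm op}}\le\operatorname{tr}e^{\mathrm i\theta Z}$ for $\theta>0$. As $Z$ is bounded, we may take expectations in the exponential series term by term.

There are $p!/(m_1!\cdots m_b!)$ ordered partitions of $\{1,\dots,p\}$ with block sizes $m_1,\dots,m_b$, and each partition into $b$ blocks has $b!$ orderings. So (7) gives

$$\mathbb Ee^{\theta\|Z\|_{\rm op}}\le\sum_{p\ge0}\frac{\theta^p}{p!}\,|\mathbb E\operatorname{tr}Z^p|\le M\sum_{b\ge0}\frac1{b!}\Big(\sum_{m\ge2}\frac{w_m\theta^m}{m!}\Big)^{b}\le M\exp\Big(\frac{d\theta^2}{2(1-R\theta/3)}\Big). \tag{8}$$

The last inequality holds for $\theta<3/R$, because $m!\ge2\cdot3^{m-2}$.

**Step 3 (apply Markov's inequality).** Put $s=\sqrt{d/(2L)}$ and choose $\theta$ by $1/\theta=R/3+s$. The right side of (8) becomes $Me^{\theta d/(2s)}$. By Markov's inequality, with probability at least $1-\delta$,

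$$\|Z\|_{\rm op}\le\frac L\theta+\frac d{2s}=\frac{RL}3+\sqrt{2dL}.\qquad\square$$

*Proof of Theorem 1.* Draw one edge for each vote. For a vote $t$ on the pair $(i,j)$ with outcome $y_t$, set

$$\xi_t=\frac{q_{ij}}{N_{ij}}\,(P^\star_{ij}-y_t).$$

The matrix in Lemma 2 is then the noise matrix of Section 2. The variables $\xi_t$ are independent and centered, with $|\xi_t|\le q_\star$ and $v_t=q_{ij}^2\sigma'(\Theta^\star_{ij})/N_{ij}^2$. Each observed pair carries $N_{ij}$ edges, so the variances at any vertex sum to at most $d_\star$. Lemma 2 shows that, with probability at least $1-\delta$,

$$\|Z\|_{\rm op}\le\sqrt{2d_\star\log(M/\delta)}+\tfrac13q_\star\log(M/\delta)\le\zeta_\delta. \tag{9}$$

On this event $\lambda$ satisfies the hypotheses of Lemma 1. The triangle inequality $\|\widehat\Theta_k-\Theta^\star\|_F\le B_k+\|\widehat\Theta_k-\Theta_k^\dagger\|_F$ now gives (4). Substituting $\lambda=2\zeta_\delta+(q_{\max}/2)B_k$ gives (5). □

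**Remark 1** (Slightly more than the theorem). The proof allows $\zeta_\delta$ to be replaced throughout Theorem 1 by the smaller middle expression in (9). It uses (A1) only through the finiteness of $\alpha$ and $\Theta^\star$. It also covers ties scored as $1/2$, since any $[0,1]$-valued vote of mean $P$ has variance at most $P(1-P)$.
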